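# The Number of Tipping Points in Bayesian Sensitivity Analysis for Data Fusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sensitivity analysis is usually summarised by the point at which its conclusion changes. We ask how many such points there can be under *Causal-ICM*, a Gaussian process model whose prior correlation $\rho$ leads from a trial-only analysis to full pooling with an observational study. For a trial of $n_{\mathrm e}$ patients, we show that the worst case is, to first order, $(\log n_{\mathrm e})^2/\pi^2$ tipping points and half as many reversals between credible benefit and credible harm. Under regularity conditions, the upper bounds hold for every bounded kernel and every observational sample size. Both constants are attained with one categorical covariate and bounded confounding, in examples where the trial-only and pooled analyses agree and are correct. Repeated reversals also arise in fixed populations. With the RBF kernel, Gaussian covariates and no average effect, every localised confounding bias with non-zero mean produces an unbounded number as the studies grow.

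## 1 Introduction

When a randomised trial borrows from external data, it is common to vary the amount of borrowing and report where the conclusion tips (Best et al., 2021; Wang et al., 2026). Dimitriou et al. (2026b) give a nonparametric version of this analysis, based on the *Causal-ICM* model of Dimitriou et al. (2026a). They plot a credible band for the average treatment effect (ATE) against a prior correlation $\rho\in[0,1]$, and bound the influence of the observational data at each fixed $\rho$. They allow for several tipping points and suggest a grid search to find them. How many there can be, and hence how much can happen between the two endpoints, does not appear to have been studied.

Multivariate borrowing need not be monotone, since a matrix-weighted average of two estimates need not lie between them (Chamberlain & Leamer, 1976). For ridge regression, sign changes along the coefficient path have been studied through its form as a rational function (Zhang & McDonald, 2005). In our setting, counting degrees allows $4n_{\mathrm e}+2$ tipping points.

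Complex analysis can improve greatly on such algebraic counts. Dytso et al. (2020) and Polyanskiy and Wu (2020) use it to bound the number of atoms of an optimal distribution, and we follow their strategy of counting zeros of a bounded analytic function. Our lower bound adapts the rational functions of Newman (1964). A product of two logarithms divided by $\pi^2$ is also familiar from Zolotarev's approximation problem and numerical ranks (Beckermann & Townsend, 2017). These results do not count the zero crossings of a credible band, whose centre and width both move with $\rho$.

This paper determines the worst-case count, including its constant. We show that: (1) there are at most about $(\log n_{\mathrm e})^2/\pi^2$ tipping points, however large the observational study; (2) bounded confounding can attain this number, with the conclusion alternating between benefit and harm; and (3) under the RBF kernel, the number of reversals diverges in a broad class of fixed populations.

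Section 2 defines the model and the two counts. Section 3 states the results, Section 4 gives a numerical example, and Section 5 discusses implications. Proofs are in the Web Appendix.

## 2 Notation, Assumptions, and Tipping Points

A trial and an observational study, of sizes $n_{\mathrm e}$ and $n_{\mathrm o}$, record covariates $X$, a binary treatment $A$ and outcomes $y=(y_{\mathrm e},y_{\mathrm o})$. Except in Section 3.4, we condition on the design, meaning all covariates and treatments.

*Causal-ICM* gives the two outcome regressions $\mu_{\mathrm e}(x,a)$ and $\mu_{\mathrm o}(x,a)$ the prior

$$
(\mu_{\mathrm e},\mu_{\mathrm o})\sim\mathcal{GP}\left(0,\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\otimes k\right),
$$

and adds independent $\mathcal N(0,\sigma^2)$ noise. The kernel $k$ acts on pairs $(x,a)$, vanishes across arms, and is at most $\kappa$ on the diagonal. A subscript $\rho$ denotes moments under this model. For a target covariate distribution $P$, the ATE is

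$$
\tau=\int\{\mu_{\mathrm e}(x,1)-\mu_{\mathrm e}(x,0)\}\,dP(x).
$$

We assume that its prior variance $V_{\mathrm{pr}}$ is positive. Its posterior is $\mathcal N(m(\rho),V(\rho))$, where $m(\rho)=w(\rho)^\top y$ for a weight vector $w(\rho)$. Put $Z(\rho)=m(\rho)/\sqrt{V(\rho)}$.

Fix a critical value $z>0$, such as $1.96$. Following Dimitriou et al. (2026b), a *tipping point* is a $\rho\in[0,1]$ with $|Z(\rho)|=z$. Let $T(z)$ be their number. The number of *reversals*, $R(z)$, is the largest $j$ for which there are $\rho_0<\dots<\rho_j$ in $[0,1]$ with $|Z(\rho_i)|>z$ and alternating signs, or zero if there are none. By continuity,

$$
T(z')\ge 2R(z)\qquad\text{for }0<z'\le z. \tag{1}
$$

We do not assume that the data follow the model. Write $\mu_{\mathrm e}^\star,\mu_{\mathrm o}^\star$ for the true regressions, $d=\mu_{\mathrm o}^\star-\mu_{\mathrm e}^\star$, and $D(x)=d(x,1)-d(x,0)$. Under the identifying assumptions of Dimitriou et al. (2026b), $D$ is the confounding bias of the observational treatment contrast.

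Our asymptotic upper bounds use the following conditions. Here $\kappa$ and $\sigma^2$ are fixed, while everything else may vary with $n_{\mathrm e}$.

- **(C1)** $\|\mu_{\mathrm o}^\star\|_{\mathcal H_k}^2+\sum_{i\in\text{trial}}d(X_i,A_i)^2=O(n_{\mathrm e})$, where $\mathcal H_k$ is the reproducing kernel Hilbert space of $k$.
- **(C2)** The true residuals are independent, with mean zero and uniformly bounded variances.
- **(C3)** The residuals have uniformly bounded densities, $V_{\mathrm{pr}}$ is bounded away from zero, $V(0)=O(1/n_{\mathrm e})$, and $V(0)-\sigma^2\|w(0)\|^2=o(1/n_{\mathrm e})$.

Conditions (C1) and (C2) are analogues of those under which Dimitriou et al. (2026b) bound the observational shift. The last two parts of (C3) say that the trial alone estimates the ATE at the root-$n$ rate, with negligible prior bias.

## 3 Methodology

### 3.1 Preliminaries: a Representation of the Sensitivity Curve

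The observational outcomes matter only through what they predict about the ATE and the trial outcomes. Define

$$
v=\big(y_{\mathrm e},\ \mathbb E_1[(\tau,y_{\mathrm e})\mid y_{\mathrm o}]\big),\qquad
Q(\rho)=v^\top\operatorname{Cov}_\rho(v)^{+}v,\qquad Q=\max_{0\le\rho\le1}Q(\rho),
$$

where $+$ denotes the pseudoinverse. If the model holds at $\rho$, then $Q(\rho)$ is chi-squared with at most $2n_{\mathrm e}+1$ degrees of freedom, whatever $n_{\mathrm o}$. Let

$$
\Lambda=n_{\mathrm e}\kappa/\sigma^2,\qquad s=\sqrt{\Lambda/(1+\Lambda)}.
$$

**Proposition 3.1** (Representation of the curve). *There are finitely many $\nu_j\in\mathbb R$ and $s_j\in(-1,1)$ such that, for $\rho\in[0,1]$,*

$$
Z(\rho)^2-z^2=\sum_j\frac{\nu_j}{1-\rho s_j},\qquad
\sum_j\frac{|\nu_j|}{1-\rho s_j}=2Q(\rho)+Z(\rho)^2+z^2. \tag{2}
$$

*At most $4n_{\mathrm e}+2$ of the $s_j$ are non-zero, and at most one exceeds $s$.*

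*Proof.* Given in Web Appendix A.1. ∎

The non-zero $s_j$ are signed canonical correlations. Clearing denominators shows that $T(z)\le4n_{\mathrm e}+2$ unless $|Z|\equiv z$. The second identity in (2) limits the cancellation between terms, and this leads to a much smaller bound.

### 3.2 Bounds on the Number of Tipping Points

**Theorem 3.2** (Finite-sample bound). *Let $L=\log(1+\Lambda)+10$. For every design, outcome vector and $z>0$,*

$$
R(z)\le\frac{L}{2\pi^2}\log\{320(1+Q/z^2)\}.
$$

*Moreover, for each $\delta\in(0,1)$,*

$$
T(z')\le\frac{L}{\pi^2}\log\{320(1+Q/z^2)/\delta^2\}
$$

*for all $z'^2\in(0,z^2)$ outside a set of Lebesgue measure at most $\delta z^2$.*

*Proof.* Given in Web Appendix A.2. ∎

The factor $L$ measures the effective range of $\rho$ on Fisher's scale $\operatorname{artanh}\rho$, and depends only on the trial. The second logarithm limits how quickly the conclusion can alternate on that scale. The theorem is deterministic, so it also covers hyperparameters fitted once to the data and then held fixed along the curve.

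Under (C3), sampling noise removes the need to exclude any credibility level.

**Theorem 3.3** (Bound at a fixed level). *Fix $z>0$ and let $n_{\mathrm e}\to\infty$, with $n_{\mathrm o}$ arbitrary. Under (C1) and (C2),*

$$
R(z)\le\frac{(\log n_{\mathrm e})^2}{2\pi^2}+O_p(\log n_{\mathrm e}).
$$

*If (C3) also holds, then*

$$
T(z)\le\frac{(\log n_{\mathrm e})^2}{\pi^2}+O_p(\log n_{\mathrm e}).
$$

*Proof.* Given in Web Appendix A.3. ∎

### 3.3 Sharpness under Bounded Confounding

Neither constant can be improved, even when the two studies have identical designs.

**Theorem 3.4** (Attainment of the bounds). *Fix $z>0$ and $\gamma>0$. Let $X$ be categorical, let the kernel in each arm be $\mathbb 1\{x=x'\}$, let $\sigma^2=1$, and let $P$ be the empirical covariate distribution of the trial. For all large even $n$ there are a design of size $n$, shared by both studies, and a data-generating process with the following properties.*

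1. *The true effect is positive and does not depend on $x$, the bias satisfies $|D|\le1$, and (C1)–(C3) hold.*
2. *With probability tending to one, $Z(0)>z$, $Z(1)>z$, and*

$$
R(z)\ge(1-\gamma)\frac{(\log n)^2}{2\pi^2},\qquad T(z)\ge(1-\gamma)\frac{(\log n)^2}{\pi^2}.
$$

*Proof.* Given in Web Appendix A.4. ∎

Both endpoints correctly detect a small benefit, yet about $(\log n)^2/(4\pi^2)$ separate ranges of $\rho$ support harm. The reason is that a stratum with $r$ patients per arm starts to borrow when $1-\rho$ is of order $1/r$. As $\rho$ increases, the biases of small strata enter first and those of large strata last. Biases that cancel under full pooling need not cancel along the way.

### 3.4 A Fixed Population with the RBF Kernel

The construction above depends on $n$. We now fix the population, and use the kernel and covariate distribution of the simulation study in Dimitriou et al. (2026b), in any dimension.

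**Theorem 3.5** (Localised confounding). *Let $X\sim P=\mathcal N(0,I_p)$ in both studies. In each arm use the kernel $\kappa\exp\{-\|x-x'\|^2/(2\ell^2)\}$, with $\kappa,\ell,\sigma^2$ fixed. Suppose that:*

1. *the studies are independent i.i.d. samples, with regressions in $L^2(P)$ and bounded conditional variances;*
2. *the probability of treatment given $X$ is $1/2$ in the trial, and lies in $[c,1-c]$ in the observational study for some $c>0$;*
3. *the true ATE is zero, $D$ vanishes outside a bounded set, and $\int D\,dP\ne0$.*

*If $n_{\mathrm e}\to\infty$ and $n_{\mathrm o}\ge n_{\mathrm e}^{1+\gamma}$ for some $\gamma>0$, then $R(z)\to\infty$ in probability for every $z>0$.*

*Proof.* Given in Web Appendix A.5. ∎

The bias need not oscillate or even change sign. Confounding that flatters an ineffective treatment in one covariate region eventually produces arbitrarily many ranges of $\rho$ in which the treatment appears harmful.

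## 4 Numerical Results

Two stratum sizes suffice to show the effect. Use the categorical kernel of Theorem 3.4 with $n_{\mathrm e}=n_{\mathrm o}=4000$. Each arm of each study has 250 strata of four patients and one stratum of 1000. Suppose that the treated-minus-control difference in means is $0.1$ in every trial stratum. In the observational study, let it be $-0.9$ in the small strata and $1.1$ in the large one. The crude difference is then $0.1$ in both studies.

Table 1 follows from the closed forms in (5) below.

**Table 1.** Posterior of the ATE in the stratified example.

| $\rho$ | 0 | 0.5 | 0.9 | 0.98 | 0.999 | 1 |
|---|---|---|---|---|---|---|
| $m(\rho)$ | 0.090 | 0.046 | −0.053 | −0.097 | −0.002 | 0.122 |
| $\sqrt{V(\rho)}$ | 0.030 | 0.030 | 0.028 | 0.027 | 0.024 | 0.022 |
| $Z(\rho)$ | 3.00 | 1.53 | −1.89 | −3.61 | −0.08 | 5.62 |

At the 95% level there are at least two reversals and four tipping points. The grid $0,0.1,\dots,1$ misses the range that supports harm. For any trial of this size with $\kappa=\sigma^2$ and $Q\le20{,}000$, Theorem 3.2 allows at most 13 reversals, whereas the degree count allows 8001.

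## 5 Discussion

The worst-case number of tipping points under *Causal-ICM* grows as $(\log n_{\mathrm e})^2/\pi^2$. Under our conditions it is the trial, and not the observational study, whose size limits the count.

For practice, agreement between the trial-only and pooled analyses does not establish robustness over the whole range. This supports the advice of Dimitriou et al. (2026b) to display the full curve. We suggest drawing it against $\operatorname{artanh}\rho$, the scale on which the reversals in Theorem 3.4 are roughly evenly spaced. A grid can be avoided altogether, since (2) gives the tipping points as the roots of a polynomial.

Three limitations remain. First, the growth is slow, and only the leading constants are sharp. Second, Theorem 3.5 gives no rate, and the exact worst case for a prescribed kernel and covariate distribution is open. Third, our arguments need a joint covariance that is affine in $\rho$. They do not cover non-Gaussian likelihoods or hyperparameters refitted at each $\rho$.

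## Web Appendix A: Proofs

We use the decreasing convex function

$$
g(x)=\log\coth(x/2)=2\sum_{j\text{ odd}}e^{-jx}/j,\qquad x>0,
$$

with $g(0)=\infty$. Termwise integration gives

$$
\int_0^\infty g=\frac{\pi^2}{4},\qquad \int_x^\infty g\le g(x). \tag{3}
$$

### A.1 Proof of Proposition 3.1

**Step 1. Reduce the data.** Since $\sigma^2>0$ and $V_{\mathrm{pr}}>0$, the covariance of $(\tau,y)$ is positive definite for every $\rho\in[-1,1]$. The blocks $(\tau,y_{\mathrm e})$ and $y_{\mathrm o}$ have covariances free of $\rho$, and cross-covariance $\rho C$ for a fixed matrix $C$.

Let $\Sigma_{\mathrm o}=\operatorname{Cov}(y_{\mathrm o})$. Let $v_{\mathrm o}$ hold the coordinates of $\Sigma_{\mathrm o}^{-1/2}y_{\mathrm o}$ along an orthonormal basis of the column space of $\Sigma_{\mathrm o}^{-1/2}C^\top$. The remaining coordinates are independent of $(\tau,y_{\mathrm e},v_{\mathrm o})$ under every $\rho$, so they do not affect the posterior. The vector $v$ is an injective linear image of $(y_{\mathrm e},v_{\mathrm o})$. We may therefore replace $v$ by $(y_{\mathrm e},v_{\mathrm o})$ without changing $Q(\rho)$. Block inversion gives

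$$
\widetilde Q(\rho):=(0,v^\top)\operatorname{Cov}_\rho\{(\tau,v)\}^{-1}(0,v^\top)^\top=Q(\rho)+Z(\rho)^2 .
$$

**Step 2. Diagonalise.** After whitening each block, the covariance of $v$ takes the form $I-\rho S$, with $S$ symmetric. The same holds for $(\tau,v)$. In each case the non-zero eigenvalues of $S$ are plus and minus the non-zero canonical correlations between the blocks at $\rho=1$. They lie in $(-1,1)$, and there are at most $2n_{\mathrm e}$ and $2n_{\mathrm e}+2$ of them respectively.

Thus $Q(\rho)$ and $\widetilde Q(\rho)$ are non-negative combinations of terms $1/(1-\rho s_j)$. Writing $Z^2-z^2=\widetilde Q(\rho)-Q(\rho)-z^2$, without merging terms, gives (2).

**Step 3. Locate the eigenvalues.** The trial Gram matrix $K_{\mathrm e}$ has norm at most $n_{\mathrm e}\kappa$. The squared correlation of $a^\top y_{\mathrm e}$ with any variable independent of the trial noise is therefore at most

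$$
\frac{a^\top K_{\mathrm e}a}{a^\top K_{\mathrm e}a+\sigma^2\|a\|^2}\le s^2 .
$$

Hence all eigenvalues for $v$ are at most $s$. The eigenvalues for $(\tau,v)$ are the min–max values of $1-\operatorname{Var}_1(W)/\operatorname{Var}_0(W)$ over linear combinations $W$ of $(\tau,v)$. This quotient is at most $s$ on the subspace of codimension one that omits $\tau$. By the Courant–Fischer theorem, at most one eigenvalue exceeds $s$. ∎

### A.2 Proof of Theorem 3.2

For a sum $F(\rho)=\sum_j\nu_j/(1-\rho s_j)$, write $F^\sharp(\rho)=\sum_j|\nu_j|/(1-\rho s_j)$. Set

$$
b=\frac{1+s}{2},\qquad \theta(\rho)=\frac12\log\frac{1+\rho}{1-b\rho}.
$$

Note that $1-b\ge(1-s^2)/4=1/\{4(1+\Lambda)\}$.

**Step 1. Show that zeros force a sum to be small.** Suppose that all $s_j\in[-1,b]$ and that $F$ vanishes at distinct points $\rho_1,\dots,\rho_T\in[0,1]$. With $\theta_i=\theta(\rho_i)$, we claim that on $[0,1]$,

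$$
|F(\rho)|\le2F^\sharp(\rho)\exp\Big\{-\sum_i g(|\theta(\rho)-\theta_i|)\Big\}.
$$

Split $F=F_+-F_-$ according to the signs of the $\nu_j$. The claim is trivial if either part is identically zero. Otherwise, let $a_j=(b-s_j)/(1+b)\in[0,1]$, so that

$$
1-\rho s_j=\sqrt{(1+\rho)(1-b\rho)}\,\{a_je^{\theta}+(1-a_j)e^{-\theta}\}.
$$

The expression in braces has positive real part on the strip $|\operatorname{Im}\theta|<\pi/2$. Hence $H_\pm=\sqrt{(1+\rho)(1-b\rho)}\,F_\pm$ extend analytically to that strip, with positive real part. Their principal square roots have arguments in $(-\pi/4,\pi/4)$, so

$$
\psi=\frac{\sqrt{H_+}-\sqrt{H_-}}{\sqrt{H_+}+\sqrt{H_-}}
$$

is analytic with $|\psi|<1$. It vanishes at each $\theta_i$.

The function $\tanh\{(\theta-\theta_i)/2\}$ maps the strip conformally onto the unit disc. Repeated use of the Schwarz lemma gives $|\psi|\le\prod_i|\tanh\{(\theta-\theta_i)/2\}|$. For real $\theta$ we have $|F|=|\psi|(\sqrt{F_+}+\sqrt{F_-})^2\le2|\psi|F^\sharp$, which proves the claim.

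**Step 2. Remove the exceptional pole.** Let $F=Z^2-z^2$, represented as in (2). If all $s_j\le b$, put $\widetilde F=F$. Otherwise exactly one of them, $s_*$, exceeds $b$, and we put

$$
\widetilde F(\rho)=F(\rho)\frac{1-\rho s_*}{1-\rho b}.
$$

The exceptional term becomes $\nu_*/(1-\rho b)$, which is no larger in absolute value on $[0,1]$. Every other term has $s_j\le s$, and

$$
\frac{1-\rho s_*}{(1-\rho b)(1-\rho s_j)}
=\frac{s_*-s_j}{b-s_j}\,\frac1{1-\rho s_j}-\frac{s_*-b}{b-s_j}\,\frac1{1-\rho b}.
$$

The first coefficient is at most $(1-s)/(b-s)=2$. The subtracted term is positive, and is smaller than the first because the left side is positive.

In either case, $\widetilde F^\sharp\le4F^\sharp$ on $[0,1]$. Also $|\widetilde F|\ge|F|/2$ on $[0,b]$, since $(1-\rho)/(1-\rho b)\ge1/(1+b)$ there. By (2), $F^\sharp\le|F|+2(Q+z^2)$. Assume $F\not\equiv0$, and apply Step 1 to $\widetilde F$ and the tipping points. For $\rho\in[0,b]$ this gives

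$$
\sum_i g(|\theta(\rho)-\theta_i|)\le\log\left[16\left\{1+\frac{2(Q+z^2)}{|F(\rho)|}\right\}\right].
$$

**Step 3. Integrate along the curve.** Let $\Theta=\theta(b)=-\tfrac12\log(1-b)$. Then $\theta(0)=0$ and $\theta(1)=\Theta+\tfrac12\log2$. Consider Lebesgue measure on $[0,\Theta]$, with an added mass of 1 at $0$ and of 3 at $\Theta$. Its total mass is $\Theta+4\le L/2$.

The integral of $g(|\theta-\theta_i|)$ against this measure is at least $\pi^2/2$. For $\theta_i\le\Theta$ this follows from (3), because the atoms make up for the two missing tails. For $\theta_i>\Theta$ it follows from $3g(\tfrac12\log2)=3\log(3+2\sqrt2)>\pi^2/2$.

Let $\omega$ be the normalised measure, transferred to $\rho\in[0,b]$. It depends only on $\Lambda$. Integrating Step 2 and applying Jensen's inequality gives

$$
T(z)\le\frac{2L}{\pi^2}\log J(z),\qquad
J(z)=4\int\left\{1+\frac{2(Q+z^2)}{|Z(\rho)^2-z^2|}\right\}^{1/2}d\omega(\rho). \tag{4}
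$$

This also holds when $F\equiv0$, since then $J(z)=\infty$.

**Step 4. Average over the level.** As in Cartan's identity in value distribution theory, averaging removes the dependence on $Z$. Let $z'^2$ be uniform on $(0,z^2)$, and bound $Q+z'^2$ by $Q+z^2$. The mean of the resulting integrand is largest when $Z(\rho)^2=z^2/2$. Therefore

$$
\mathbb E J(z')\le\frac{8}{z^2}\int_0^{z^2/2}\left\{\frac{z^2/2+2(Q+z^2)}{x}\right\}^{1/2}dx\le\{320(1+Q/z^2)\}^{1/2}.
$$

Markov's inequality and (4) give the bound on $T(z')$. Some $z'$ has $J(z')$ no larger than its mean, and (1) then gives the bound on $R(z)$. ∎

### A.3 Proof of Theorem 3.3

**Step 1. Bound $Q$.** Covariances are affine in $\rho$ and positive definite at $\rho=\pm1$. Hence $\operatorname{Cov}_\rho(v)\succeq\tfrac12\operatorname{Cov}_1(v)$ for $\rho\in[0,1]$, and $Q\le2Q(1)$.

Let $\Sigma=\operatorname{Cov}_1(y)\succeq\sigma^2I$. Then $Q(1)=\|\Pi\Sigma^{-1/2}y\|^2$, where $\Pi$ is an orthogonal projection of rank at most $2n_{\mathrm e}+1$ that does not depend on the outcomes. Split $y$ into three vectors: the values of $\mu_{\mathrm o}^\star$ at all design points, the values of $-d$ at the trial points padded with zeros, and the residuals.

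After multiplication by $\Pi\Sigma^{-1/2}$, the first has squared norm at most $\|\mu_{\mathrm o}^\star\|_{\mathcal H_k}^2$. The second has squared norm at most $\sigma^{-2}\sum_i d(X_i,A_i)^2$. The third has expected squared norm $O(n_{\mathrm e})$, by (C2) and the rank of $\Pi$. Thus $Q=O_p(n_{\mathrm e})$. Since $L=\log n_{\mathrm e}+O(1)$, Theorem 3.2 gives the bound on $R(z)$.

**Step 2. Bound the weights from below.** Let $\rho\in[0,b]$ and $t=1-\rho^2\ge1-b$. Given the whole surface $\mu_{\mathrm o}$, the surface $\mu_{\mathrm e}$ has covariance $tk$. Conditioning on $\mu_{\mathrm o}$ can only reduce the posterior variance. The correlation bound in Step 3 of A.1, applied to the kernel $tk$, therefore gives

$$
V(\rho)\ge\frac{tV_{\mathrm{pr}}}{1+t\Lambda}\ge\frac{V_{\mathrm{pr}}}{5(1+\Lambda)}.
$$

Under the model, write $\tau-m(\rho)=B_\rho-w(\rho)^\top\varepsilon$, where $B_\rho$ is a functional of the surfaces and $\varepsilon$ is the noise. The variable $B_0$ involves only $\mu_{\mathrm e}$, so its variance is $V(0)-\sigma^2\|w(0)\|^2=o(1/n_{\mathrm e})$ under every $\rho$. Since $\tau-m(\rho)$ is uncorrelated with the data under $\rho$, the Cauchy–Schwarz inequality gives

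$$
V(\rho)=\operatorname{Cov}_\rho\{\tau-m(\rho),\tau-m(0)\}
\le\sqrt{V(\rho)\operatorname{Var}(B_0)}+\sigma\|w(\rho)\|\sqrt{V(0)}.
$$

Divide by $\sqrt{V(\rho)V(0)}$ and use (C3). For large $n_{\mathrm e}$, the ratio $\|w(\rho)\|/\sqrt{V(\rho)}$ is then bounded away from zero, uniformly on $[0,b]$.

**Step 3. Average over the noise.** If independent variables have densities bounded by $M$, any linear combination with a unit coefficient vector has density bounded by $\sqrt2M$ (Rudelson & Vershynin, 2015, Theorem 1.2). By Step 2, the true sampling density of $Z(\rho)$ is therefore bounded, uniformly in $\rho\in[0,b]$ and large $n_{\mathrm e}$.

Since $|Z^2-z^2|\ge z\,\big||Z|-z\big|$, the integral $\int|Z^2-z^2|^{-1/2}d\omega$ has bounded expectation. Together with Step 1, this gives $J(z)=O_p(\sqrt{n_{\mathrm e}})$. The result follows from (4). ∎

### A.4 Proof of Theorem 3.4

**Step 1. Compute the posterior.** Suppose that a stratum has $r$ patients in each arm of each study. Put $t=1-\rho^2$ and $t(r)=2/r+1/r^2$. In either arm, the posterior mean of $\mu_{\mathrm e}$ weights the trial and observational cell means by

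$$
\alpha_{\mathrm e}(r)=\frac{t+1/r}{t+t(r)},\qquad \alpha_{\mathrm o}(r)=\frac{\rho}{r\{t+t(r)\}}.
$$

The posterior variance is $\alpha_{\mathrm e}(r)/r$, and $\alpha_{\mathrm e}+\alpha_{\mathrm o}=(1+\rho)/(1+\rho+1/r)\in[\tfrac12,1]$.

Let stratum $x$ have size $r(x)$, target weight $p_x=2r(x)/n$, and treated-minus-control differences $\Delta_{\mathrm e,x},\Delta_{\mathrm o,x}$. Then

$$
m(\rho)=\sum_xp_x\{\alpha_{\mathrm e}(r(x))\Delta_{\mathrm e,x}+\alpha_{\mathrm o}(r(x))\Delta_{\mathrm o,x}\},\qquad
V(\rho)=\sum_x\frac{2p_x^2\,\alpha_{\mathrm e}(r(x))}{r(x)}\le\frac4n. \tag{5}
$$

**Step 2. Choose the strata.** Take $\epsilon\in(0,\tfrac14)$ with $(1-2\epsilon)^2>1-\gamma$, and set

$$
h=\frac{2\pi^2}{(1-2\epsilon)\log n},\qquad K=\left\lfloor\frac{(1-2\epsilon)^2(\log n)^2}{2\pi^2}\right\rfloor .
$$

Let $r_K=\lceil n^\epsilon\rceil$ and $r_{j-1}=\lceil e^hr_j\rceil$ for $j=K,\dots,1$. For large $n$,

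$$
r_0\le r_Ke^{Kh}(1+n^{-\epsilon})^K\le2n^{1-\epsilon}.
$$

The numbers $t_j=t(r_j)$ satisfy $t_{j+1}/t_j\ge r_j/r_{j+1}\ge e^h$, and $t_K\le3n^{-\epsilon}$.

For $j=0,\dots,K$, let group $j$ consist of $\lfloor n/\{4(K+1)r_j\}\rfloor$ strata of size $r_j$. Its total target weight $P_j$ lies between $1/\{4(K+1)\}$ and $1/\{2(K+1)\}$. Place all remaining patients in one further stratum, whose weight is at least $\tfrac12$.

**Step 3. Construct an oscillating function.** Following Newman (1964), consider

$$
\phi(t)=\frac{t}{t+t_0}\,\frac{t_K}{t+t_K}\prod_{j=1}^{K-1}\frac{t_j-t}{t_j+t}=\sum_{j=0}^K\frac{c_jt_j}{t+t_j},
$$

where the right side is the partial fraction expansion. For positive $t,t'$ we have $|t-t'|/(t+t')=e^{-g(|\log(t/t')|)}$. Evaluating residues, and using (3) and the monotonicity of $g$, gives

$$
|c_j|\le2\prod_{i\ne j}\frac{t_i+t_j}{|t_i-t_j|}\le2\exp\Big\{2\sum_{l\ge1}g(lh)\Big\}\le2e^{\pi^2/(2h)}.
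$$

At $u_i=\sqrt{t_it_{i+1}}$, for $i=0,\dots,K-1$, the sign of $\phi$ is $(-1)^i$. The first two factors of $\phi(u_i)$ are each at least $\tfrac12$. By convexity of $g$,

$$
|\phi(u_i)|\ge\tfrac14\exp\Big\{-2\sum_{l\ge0}g\big((l+\tfrac12)h\big)\Big\}\ge\tfrac14e^{-\pi^2/(2h)}.
$$

**Step 4. Realise it as confounding.** Let $a_n=e^{-\pi^2/(2h)}/\{24(K+1)\}$. Set $D=a_nc_jr_jt_j/P_j$ on group $j$, and $D=0$ on the remaining stratum. Since $r_jt_j\le3$, we have $|D|\le1$.

Let $U$ be uniform on $\{-1,1\}$ and independent of $X$. Assign treatment with probability $\tfrac12$ in the trial and $\tfrac12+U/4$ in the observational study. In both studies, let the potential outcomes be

$$
Y(a)=\tau_na+D(X)U+\varepsilon,\qquad \tau_n=n^{-1/2+\epsilon/2},
$$

with independent $\varepsilon\sim\mathcal N(0,1)$. Then $\mu_{\mathrm e}^\star(x,a)=\tau_na$ and $\mu_{\mathrm o}^\star(x,a)=\tau_na+D(x)(a-\tfrac12)$, so the confounding bias is $D$.

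Condition (C1) holds because the regressions are bounded and there are at most $n/2$ strata. Given the design, the residuals are independent, with bounded densities and variances at most 2. The large stratum gives $V_{\mathrm{pr}}\ge\tfrac12$, and

$$
V(0)-\|w(0)\|^2=\sum_x\frac{2p_x^2}{\{1+r(x)\}^2}\le\frac4{nr_K}.
$$

Hence (C2) and (C3) hold as well.

**Step 5. Count the reversals.** By (5), the true mean of $m(\rho)$ equals $\rho a_n\phi(1-\rho^2)$ plus a number in $[\tau_n/2,\tau_n]$. Its true variance is at most $8/n$.

The term $\rho a_n\phi(1-\rho^2)$ vanishes at $\rho=0$ and $\rho=1$. At the $K$ points $\rho=\sqrt{1-u_i}\ge\tfrac12$, it alternates in sign and has absolute value at least

$$
\frac{e^{-\pi^2/h}}{192(K+1)}=\frac{n^{-1/2+\epsilon}}{192(K+1)}.
$$

This exceeds $2\tau_n$ for large $n$. By Chebyshev's inequality, $m$ is within $\tau_n/4$ of its mean at all $K+2$ points, except with probability $O(Kn^{-\epsilon})$. Since $\sqrt V\le2/\sqrt n=o(\tau_n)$, on this event $Z(0)>z$, $Z(1)>z$ and $R(z)\ge K-1$. Inequality (1) completes the proof. ∎

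### A.5 Proof of Theorem 3.5

Let $\mathcal K$ be the integral operator of the RBF kernel on $L^2(P)$. Let $\beta\in(0,1)$ solve $(1-\beta)^2=\beta\ell^2$, and put $\eta=(1+\beta)/(1-\beta)$ and $\lambda=\kappa(1-\beta)^p$. With $\mathrm{He}_j$ the probabilists' Hermite polynomials, the functions

$$
e^{-(\eta-1)\|x\|^2/4}\prod_{i=1}^p\mathrm{He}_{j_i}(\sqrt\eta\,x_i)
$$

form a complete orthogonal system of eigenfunctions, with eigenvalues $\lambda\beta^{j_1+\dots+j_p}$ (Rasmussen & Williams, 2006, Section 4.3.1). In particular, $\mathcal H_k$ is dense in $L^2(P)$.

Fix $t>0$ and define $\rho_t$ by $1-\rho_t^2=2\sigma^2t/n_{\mathrm e}$. Steps 1 and 2 show that, in probability,

$$
V(\rho_t)\to0,\qquad m(\rho_t)\to\Phi(t):=\langle1,(I+t\mathcal K)^{-1}D\rangle_{L^2(P)}. \tag{6}
$$

Steps 3 and 4 show that $\Phi$ takes both signs at arbitrarily large $t$. Applying (6) at any finite set of points where the signs alternate then proves the theorem.

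**Step 1. Control the observational posterior.** Work in one arm, and condition on its observational sample size $N$. Its covariate law has density between $c$ and $1/c$ relative to $P$. Let $m_{\mathrm o}$ and $k_{\mathrm o}$ be the posterior mean and covariance of $\mu_{\mathrm o}$ given $y_{\mathrm o}$. We use a leave-one-out argument, as in Mourtada and Rosasco (2022).

Take $N+1$ observations with Gram matrix $K$ and residuals $\varepsilon_j$, and let $H=K(K+\sigma^2I)^{-1}$. If observation $i$ is left out, the posterior variance at $X_i$ and the error of the posterior mean are

$$
\frac{\sigma^2H_{ii}}{1-H_{ii}}\qquad\text{and}\qquad
\frac{\{(H-I)\mu_{\mathrm o}^\star(X)\}_i+\sum_{j\ne i}H_{ij}\varepsilon_j}{1-H_{ii}}.
$$

Here $(1-H_{ii})^{-1}\le1+\kappa/\sigma^2$. For $f\in\mathcal H_k$ we have $\|(I-H)f(X)\|\le\sigma\|f\|_{\mathcal H_k}$. Averaging over $i$ and using exchangeability gives, for a constant $C_0$,

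$$
\mathbb E\int k_{\mathrm o}(x,x)\,dP\le\frac{C_0\,\mathbb E\operatorname{tr}H}{N},
$$

$$
\mathbb E\|m_{\mathrm o}-\mu_{\mathrm o}^\star\|_{L^2(P)}^2\le C_0\left\{\|\mu_{\mathrm o}^\star-f\|_{L^2(P)}^2+\frac{\|f\|_{\mathcal H_k}^2+\mathbb E\operatorname{tr}H}{N}\right\}.
$$

Let $K_q$ be the Gram matrix of the first $q$ terms in the eigenfunction expansion of the kernel. Then $\operatorname{tr}H\le q+\operatorname{tr}(K-K_q)/\sigma^2$. Truncating at a total degree equal to a large multiple of $\log N$ gives $\mathbb E\operatorname{tr}H=O((\log N)^p)$. Since $N\ge cn_{\mathrm o}/2$ with probability tending to one, and $\mathcal H_k$ is dense,

$$
\int k_{\mathrm o}(x,x)\,dP=o_p(1/n_{\mathrm e}),\qquad \|m_{\mathrm o}-\mu_{\mathrm o}^\star\|_{L^2(P)}=o_p(1).
$$

**Step 2. Add the trial.** Write $\rho=\rho_t$. Given $y_{\mathrm o}$, the surface $\mu_{\mathrm e}$ has mean $\rho m_{\mathrm o}$ and covariance $\Gamma=(1-\rho^2)k+\rho^2k_{\mathrm o}$. This already gives $V(\rho_t)\to0$. The posterior mean of $\int\mu_{\mathrm e}\,dP$ in this arm is

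$$
\rho\int m_{\mathrm o}\,dP+\Big\{\int\Gamma(x,X_{\mathrm e})\,dP(x)\Big\}\{\Gamma(X_{\mathrm e},X_{\mathrm e})+\sigma^2I\}^{-1}\{y_{\mathrm e}-\rho m_{\mathrm o}(X_{\mathrm e})\}.
$$

Replace $\Gamma$ by $(1-\rho^2)k$, and $\rho m_{\mathrm o}$ by $\mu_{\mathrm o}^\star$. The three factors in the second term then have norms $O(n_{\mathrm e}^{-1/2})$, $O(1)$ and $O_p(n_{\mathrm e}^{1/2})$. Step 1 gives $\operatorname{tr}k_{\mathrm o}(X_{\mathrm e},X_{\mathrm e})=o_p(1)$. With the Cauchy–Schwarz inequality, it follows that the replacement changes these factors by $o_p(n_{\mathrm e}^{-1/2})$, $o_p(1)$ and $o_p(n_{\mathrm e}^{1/2})$. The whole expression changes by $o_p(1)$.

If the trial arm has $n'$ patients, the expression has become $\int(\mu_{\mathrm o}^\star+\hat f)\,dP$, where

$$
\hat f=\Big(\widehat{\mathcal K}+\frac{n_{\mathrm e}}{2n't}I\Big)^{-1}\frac1{n'}\sum_i\{y_{\mathrm e,i}-\mu_{\mathrm o}^\star(X_i)\}k(\cdot,X_i)
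$$

and $\widehat{\mathcal K}=n'^{-1}\sum_ik(\cdot,X_i)\otimes k(\cdot,X_i)$ acts on $\mathcal H_k$. Since $n'/n_{\mathrm e}\to\tfrac12$, the law of large numbers in Hilbert space gives $\hat f\to-(\mathcal K+t^{-1}I)^{-1}\mathcal Kd$ in $\mathcal H_k$. The limit for this arm is therefore $\int\mu_{\mathrm e}^\star\,dP+\langle1,(I+t\mathcal K)^{-1}d\rangle$. Subtracting the two arms proves (6).

**Step 3. Expand $\Phi$.** For $|u|<1$, the generating function of the even Hermite polynomials is

$$
\sum_{j\ge0}\frac{\mathrm{He}_{2j}(x)}{2^jj!}u^j=(1+u)^{-1/2}\exp\Big\{\frac{ux^2}{2(1+u)}\Big\}.
$$

Its coefficients have norm $\sqrt{(2j)!}/(2^jj!)\le1$ under the standard normal law. Taking products over coordinates gives the expansion in $L^2(P)$

$$
e_u(x):=(1+u)^{-p/2}\exp\Big[\Big\{\frac{\eta u}{2(1+u)}-\frac{\eta-1}4\Big\}\|x\|^2\Big]=\sum_{j\ge0}u^jE_j(x),
$$

where $\mathcal KE_j=\lambda\beta^{2j}E_j$. At $u=\beta$ the exponent vanishes, so $1=(1+\beta)^{p/2}e_\beta$. Consequently,

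$$
\Phi(t)=(1+\beta)^{p/2}\sum_{j\ge0}\frac{\beta^j\langle E_j,D\rangle}{1+t\lambda\beta^{2j}}.
$$

Let $G(u)=\langle e_u,D\rangle$. Then $G(u)=(1+u)^{-p/2}\Psi\{1/(1+u)\}$, where

$$
\Psi(\xi)=\int D(x)\exp\Big[\Big\{\frac{\eta+1}4-\frac{\eta\xi}2\Big\}\|x\|^2\Big]dP(x).
$$

The function $\Psi$ is entire because $D$ has bounded support. Thus $G$ continues analytically to $\mathbb C\setminus(-\infty,-1]$.

However, $G$ has no analytic continuation to a neighbourhood of $-1$. If it had, then $\Psi(\xi)=O(|\xi|^{-p/2})$ at infinity, and Liouville's theorem would give $\Psi\equiv0$. This contradicts $G(\beta)=(1+\beta)^{-p/2}\int D\,dP\ne0$.

**Step 4. Deduce oscillation.** For $0<\operatorname{Re}\zeta<\tfrac12$, absolute convergence permits termwise integration, giving

$$
\int_0^\infty t^{\zeta-1}\Phi(t)\,dt=(1+\beta)^{p/2}\frac{\pi\lambda^{-\zeta}}{\sin\pi\zeta}\,G(\beta^{1-2\zeta}). \tag{7}
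$$

We use Landau's theorem (Widder, 1941, Chapter II, Theorem 5b). It states that if $f$ does not change sign and $\int_{t_0}^\infty t^{\zeta-1}f(t)\,dt$ has a finite abscissa of convergence, then that real point is a singularity of the function defined by the integral.

Suppose that $\Phi$ does not change sign on some $[t_0,\infty)$. Since $\Phi$ is bounded, the integral over $(0,t_0)$ is analytic for $\operatorname{Re}\zeta>0$. The right side of (7) is analytic near the whole real interval $(0,1)$, because $\beta^{1-2\zeta}>0$ there. By Landau's theorem, the left side therefore converges and is analytic throughout $0<\operatorname{Re}\zeta<1$.

This strip contains $\zeta_0=\tfrac12+i\pi/\{2\log(1/\beta)\}$. The map $\zeta\mapsto\beta^{1-2\zeta}$ is locally invertible and sends $\zeta_0$ to $-1$. Hence (7) continues $G$ analytically to a neighbourhood of $-1$, contradicting Step 3. ∎
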